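\documentclass[11pt,reqno]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\eps{\varepsilon}
\def\Law{\operatorname{Law}}
\def\TV{\operatorname{TV}}

\begin{document}
\title{Regret Bounds for Strategic Reasoning in Time-Inconsistent Stopping,
with Application to Probability Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a time-inconsistent stopping problem, an agent can revise a stopping law by repeatedly best responding to his future selves. Huang, Nguyen-Huu and Zhou proved that, for a one-dimensional diffusion and under a Fatou-type condition, these revisions converge to an equilibrium. We make the convergence quantitative, without that condition, in terms of the regret: what a self would gain by deviating. For a regular one-dimensional diffusion, a continuous undiscounted payoff, and any preference that respects first-order stochastic dominance, the maximal regrets on a compact interval, summed over all rounds but two, are at most the total variation of the payoff there. For any Borel right process and any initial stopping law, under regularity conditions on the objective, we bound the number of rounds in which a self met by the time of stopping, and by a fixed date, has regret above $\eps$. Its mean is $O(\eps^{-2})$ for bounded Lipschitz objectives and diffusions with bounded, possibly degenerate, coefficients in any dimension. Examples with probability distortion show that the constant in the first bound and the worst-case order in the second are optimal. They also give a negative answer to a question of the same authors about na\"ive agents.
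\end{abstract}

\section{Introduction}

An agent who decides when to sell an asset, start a project or leave a casino faces a stopping problem. If he discounts non-exponentially, penalizes variance or distorts probabilities, the problem is time-inconsistent: his future selves may reject the plan that he prefers today. Following \citet{S55}, the agent is called \emph{na\"ive} if he ignores this conflict. He is \emph{sophisticated} if he looks for an equilibrium, that is, a plan from which no self wishes to deviate.

\citet{HN18} described a way of getting from an arbitrary plan to an equilibrium. Each self compares stopping now with continuing, on the premise that all later selves keep to the plan. The resulting choices form a new plan, and the comparison is repeated. One such round is one level of strategic reasoning, and equilibria are the plans that a round leaves unchanged.\footnote{They are called \emph{mild} equilibria by \citet{BZZ21}. We consider no other equilibrium notion.} The main theorem of \citet*{HNZ20}, their Theorem 3.1, states that the successive plans converge to an equilibrium from any starting point. It assumes a one-dimensional diffusion and an objective that satisfies a measurability condition and a Fatou-type condition. General state processes are left open there.

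Several related results are available. \citet{HN18} prove convergence for multidimensional diffusions under decreasing impatience, provided that the first round does not shrink the stopping set. \citet{HY21} extend the one-dimensional theorem to $\alpha$-maxmin preferences. \citet{HW21} bring potential theory to discounted problems in several dimensions. Assuming a reference measure and Hunt's hypothesis, they show that a round which only shrinks the stopping set produces an equilibrium. Different iterations, aimed at different solution concepts, are studied by \citet{CL18}, \citet{JY26} and \citet{WZ26}. To our knowledge, no bound is known on the \emph{number} of levels of reasoning that an agent needs in order to come close to equilibrium, even in dimension one. This number matters, since an actual agent carries out only finitely many levels.

Our first goal is to find such a bound in dimension one. Call the gain that a self would obtain by deviating his \emph{regret}. Suppose that the diffusion is regular, that the payoff is continuous, and that the agent ranks the laws of the undiscounted stopped payoff in any way that respects first-order stochastic dominance. Theorem~\ref{thm:1d} shows that the maximal regrets on a compact interval, summed over all rounds but two, are at most the total variation of the payoff on that interval. When this variation is finite, only $O(1/\eps)$ rounds have a regret above $\eps$ there. The bound does not depend on the diffusion, the preference or the initial plan. With an extra term it also covers discounting at a bounded rate. Under a continuity condition that every distortion function satisfies, the limit is an exact equilibrium, even when the Fatou-type condition fails (Theorem~\ref{thm:limit}).

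Our second goal is to treat general state processes. Here the stopping sets need not increase, their limit need not be an equilibrium, and the maximal regret need not tend to zero (Example~\ref{ex:motion}). The regrets of the selves who are actually reached can nevertheless be controlled. Theorem~\ref{thm:general} bounds the tail of the number of rounds in which such a self, up to a fixed date, has regret above $\eps$. The bound is in terms of a modulus of continuity of the objective. It holds for every Borel right process and every initial plan, under an assumption that is automatic in the setting of \citet{HNZ20}. Neither a Fatou-type condition nor Hunt's hypothesis is needed. For bounded Lipschitz objectives and diffusions with bounded coefficients, the expected number of such rounds is $O(\eps^{-2})$ in every dimension. As a complement, if the process has a reference measure, then the iteration continued through the ordinals reaches an exact equilibrium at a countable stage.

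Finally, we show with probability distortion that the bounds are optimal. For geometric Brownian motion and the distortion of \citet{P98}, the regrets can dominate any prescribed summable sequence. For planar Brownian motions with drift, a multiple of $\eps^{-2}$ rounds can be needed. The one-dimensional examples start from the na\"ive plan. They settle, in the negative, the question raised in the concluding section of \citet{HNZ20}.

The paper proceeds as follows. Section~\ref{sec:setup} defines the iteration and the regret. Sections~\ref{sec:1d} and~\ref{sec:general} treat one-dimensional and general state processes. Section~\ref{sec:distortion} concerns probability distortion, and Section~\ref{sec:conclusions} concludes. The longer verifications are in the appendices.

\section{Stopping Laws and Regrets}\label{sec:setup}

Let $X$ be a Borel right process with infinite lifetime on a Lusin metric space $\X$, with laws $\P^x$, shifts $\theta_t$, resolvent $(U^\lambda)_{\lambda>0}$ and the usual augmented filtration; see \citet{Sh88}. Every conservative Feller process is an example, and time may be a coordinate of $X$. A set $D$ is \emph{nearly Borel} if, for each initial distribution, there are Borel sets $D_1\subseteq D\subseteq D_2$ such that $X$ a.s.\ never visits $D_2\setminus D_1$. For such a set, let
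\[
H_D:=\inf\{t\ge0:X_t\in D\},\qquad T_D:=\inf\{t>0:X_t\in D\}.
\]
A point $x$ is \emph{regular} for $D$ if $T_D=0$ $\P^x$-a.s.

An agent at $x$ assigns a value $J(x;\rho)$ to each stopping time $\rho$, and this value is not affected by changing $\rho$ on a $\P^x$-null set. Immediate stopping is worth $u(x):=J(x;0)$. We identify a \emph{stopping law} with the nearly Borel set $D$ on which it stops, so that it stops the process at $H_D$. The \emph{na\"ive} law is the set of states at which immediate stopping maximizes $J(x;\cdot)$.

If the self at $x$ continues and the later selves follow $D$, he obtains $J_D(x):=J(x;T_D)$. Put
\[
S_D:=\{J_D<u\},\qquad I_D:=\{J_D=u\},\qquad \Theta D:=S_D\cup(I_D\cap D).
\]
This is the operator of \citet{HN18} and \citet{HNZ20}, and $D$ is an \emph{equilibrium} if $\Theta D=D$. Every point that is regular for $D$ lies in $I_D$.

\begin{Definition}[Regret]
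The regret under the law $D$ is the function
\[
g_D:=(u-J_D)^+\,1_{\X\setminus D}+(J_D-u)^+\,1_D .
\]
\end{Definition}

The set $\{g_D>0\}$ is the symmetric difference of $D$ and $\Theta D$. Thus $D$ is an equilibrium exactly when $g_D\equiv0$. The inequality $g_D\le\eps$ is an $\eps$-equilibrium condition of the kind used by \citet{BWZ22}.

\begin{Assumption}\label{asm:J}
For every stopping law $D$,
\begin{itemize}
\item[(i)] $J_D$ is finite and nearly Borel measurable (in particular, so is $u=J_\X$);
\item[(ii)] every point of $S_D$ is regular for $S_D$.
\end{itemize}
\end{Assumption}

For the one-dimensional diffusions of \citet{HNZ20}, part (i) is their measurability condition and part (ii) always holds; see Section~\ref{sec:1d}. Lemma~\ref{lem:class} verifies both parts for a class of objectives on an arbitrary state space. We never assume their Fatou-type condition, which reads
\begin{equation}\label{fatou}
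\liminf_{n\to\infty}J_{D_n}\le J_D\qquad\text{whenever } D_n\uparrow D.
\end{equation}

Given an initial law $R$, define $R_\alpha$ for countable ordinals $\alpha$ by
\[
R_0:=R,\qquad R_{\alpha+1}:=\Theta R_\alpha,\qquad R_\beta:=\liminf_{\alpha\uparrow\beta}R_\alpha\quad\text{for limit ordinals }\beta .
\]
We write $J_\alpha,S_\alpha,I_\alpha,g_\alpha$ for the objects attached to $R_\alpha$. The index $n$ is always finite, and $\omega$ is the first infinite ordinal. The next lemma builds on the observation that open stopping sets survive a round \citep[Remark 3.5]{HN18}.

\begin{Lemma}\label{lem:switch}
Suppose Assumption~\ref{asm:J} holds.
\begin{itemize}
\item[(a)] If $\alpha<\beta$, then $S_\alpha\subseteq R_\beta\cap I_\beta$. In particular, the sets $S_\alpha$ are pairwise disjoint.
\item[(b)] $R_\beta=G_\beta\cup A_\beta$, where $G_\beta:=\bigcup_{\alpha<\beta}S_\alpha$ and $A_\beta:=\bigcap_{\alpha\le\beta}R_\alpha$.
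\end{itemize}
\end{Lemma}

\begin{proof}
(a) We have $S_\alpha\subseteq R_{\alpha+1}$. If $S_\alpha\subseteq R_\beta$, then each point of $S_\alpha$ is regular for $R_\beta$, so $S_\alpha\subseteq I_\beta\cap R_\beta\subseteq R_{\beta+1}$. The inclusion $S_\alpha\subseteq R_\beta$ also passes to limit ordinals, and (a) follows by induction.

(b) By (a), $G_\beta\cup A_\beta\subseteq R_\beta$. Let $x\in R_\beta\setminus A_\beta$, and take $\alpha<\beta$ with $x\notin R_\alpha$. The first ordinal after $\alpha$ at which $x$ belongs to the law cannot be a limit ordinal. Writing it as $\gamma+1\le\beta$, we get $x\in R_{\gamma+1}\setminus R_\gamma\subseteq S_\gamma\subseteq G_\beta$.
\end{proof}

\section{Regret Bounds: The One-Dimensional Case}\label{sec:1d}

In this section $X$ is a regular diffusion on an open interval $\X=(\ell,r)$, with scale function $s$. Every point is hit with positive probability from every other point, so nearly Borel sets are Borel. The process enters both sides of its starting point immediately \citep[Section V.46]{RW00}, a fact also used by \citet{HY21}. Hence, with closures taken in $\X$,
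\begin{equation}\label{closure}
\text{every point of $\overline D$ is regular for $D$, so that }\overline D\subseteq I_D .
\end{equation}
Therefore Assumption~\ref{asm:J}(ii) holds, $R_{n+1}=R_n\cup S_n$, and $g_n$ vanishes outside $S_n$.

Fix an interval $[c,d]\subset\X$. We use the following approximate minimum principle.

\begin{Assumption}\label{asm:min}
The function $u$ is continuous, and there is a continuous nondecreasing function $\kappa$ on $[c,d]$ such that
\[
J_D(x)\ge u(y)\wedge u(z)-\big(\kappa(z)-\kappa(y)\big)
\]
whenever $c\le y<x<z\le d$ and $D$ is a stopping law with $D\cap(y,z)=\emptyset$ and $y,z\notin S_D$.
\end{Assumption}

We call $J$ a \emph{monotone preference} if $u$ is continuous and
\[
J(x;\rho)=V\big(\Law^x(u(X_\rho)1_{\{\rho<\infty\}})\big),
\]
where $V$ is nondecreasing for first-order stochastic dominance and gives each constant its own value. The main example is the distorted expectation
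\begin{equation}\label{choquet}
V_w(\mu):=\int_0^\infty w\big(\mu(y,\infty)\big)\,dy-\int_{-\infty}^0\big[1-w\big(\mu(y,\infty)\big)\big]\,dy .
\end{equation}
Here $w$ is a \emph{distortion function}, that is, a nondecreasing function on $[0,1]$ with $w(0)=0$ and $w(1)=1$. We say that a Borel discount function $\delta:[0,\infty)\to[0,1]$ has \emph{bounded rate} if $\delta(0)=1$ and, for some $\lambda\ge0$,
\begin{equation}\label{rate}
\delta(t+t')\ge e^{-\lambda t}\delta(t'),\qquad t,t'\ge0 .
\end{equation}
Hyperbolic discount functions have bounded rate.

\begin{Lemma}\label{lem:1d}
Assumptions~\ref{asm:J} and~\ref{asm:min} hold on every $[c,d]$ in each of the following cases.
\begin{itemize}
\item[(a)] $J$ is a monotone preference. One can take $\kappa=0$.
\item[(b)] $J(x;\rho)=\E^x[\delta(\rho)u(X_\rho);\rho<\infty]$ is finite, $u\ge0$ is continuous, and $\delta$ has bounded rate. One can take for $\kappa$ a multiple of $s$.
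\end{itemize}
\end{Lemma}

Lemma~\ref{lem:1d} is proved in Appendix~\ref{app:1d}. We write $\TV(u;[c,d])$ for the total variation of $u$ on $[c,d]$.

\begin{Theorem}\label{thm:1d}
Let $X$ be a regular diffusion on an open interval, and suppose Assumptions~\ref{asm:J}(i) and~\ref{asm:min} hold. For any initial law $R$, let $r_n:=\sup_{[c,d]}g_n$, and let $\mathcal M$ be the set of $n\ge0$ such that $c,d\notin S_n$. Then $\mathcal M$ omits at most two integers, $r_n\to0$, and
\begin{equation}\label{main1d}
\sum_{n\in\mathcal M}r_n\le W:=\TV(u;[c,d])+\kappa(d)-\kappa(c).
\end{equation}
Hence, for each $\eps>0$, at most $2+W/\eps$ of the laws $R_n$ have a regret above $\eps$ somewhere in $[c,d]$.
\end{Theorem}

\begin{proof}
The sets $S_n$ are disjoint, so $\mathcal M$ omits at most two integers.

Let $n\in\mathcal M$ and $x\in S_n\cap[c,d]$. By \eqref{closure}, $x$ lies in a component $(a,b)$ of $\X\setminus\overline{R_n}$, and neither $a\vee c$ nor $b\wedge d$ belongs to $S_n$. We can therefore define
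\[
y:=\sup\big([a\vee c,x)\setminus S_n\big),\qquad z:=\inf\big((x,b\wedge d]\setminus S_n\big).
\]
Then $(y,z)\subseteq S_n$. Choose $y_k\to y$ and $z_k\to z$ in the two sets just displayed. Assumption~\ref{asm:min} applies to $y_k<x<z_k$ and $D=R_n$. Letting $k\to\infty$ gives
\begin{equation}\label{osc}
g_n(x)\le u(x)-u(y)\wedge u(z)+\kappa(z)-\kappa(y)\le\TV(u;[y,z])+\kappa(z)-\kappa(y).
\end{equation}

The length $z-y$ is at most the Lebesgue measure of $S_n\cap[c,d]$, which tends to zero by disjointness. The first inequality in \eqref{osc} and the uniform continuity of $u$ and $\kappa$ now give $r_n\to0$.

For each $n\in\mathcal M$ with $r_n>0$, pick any $x_n\in S_n\cap[c,d]$. The corresponding intervals $(y,z)$ are pairwise disjoint, so \eqref{osc} gives $\sum_n g_n(x_n)\le W$. Taking the supremum over the choices of the $x_n$ proves \eqref{main1d}.
\end{proof}

For a monotone preference, the mechanism is this. A regret of size $\eps$ at one state forces the next law to stop on a whole new interval, across which the payoff varies by at least $\eps$. No part of that interval can be used again in a later round.

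Monotonicity can also take the place of \eqref{fatou} when one passes to the limit.

\begin{Theorem}\label{thm:limit}
Let $X$ be a regular diffusion on an open interval and $J$ a monotone preference. Suppose that $V(\Law(\xi+h))\to V(\Law\xi)$ as $h\downarrow0$, for every $\xi$ taking at most two values. Then $R_\omega=\bigcup_nR_n$ is an equilibrium for every initial law $R$.
\end{Theorem}

Theorem~\ref{thm:limit} is proved in Appendix~\ref{app:1d}.

\begin{Remark}
The theorem covers $V_w$ for every distortion function $w$, continuous or not, because $V_w$ commutes with the addition of constants. Condition \eqref{fatou} can fail for these objectives. Take Brownian motion, $u(x)=x$, $w=1_{(1/2,1]}$ and $D_n=\R\setminus(-1-1/n,1)$. Then $J_{D_n}(0)=1$ for all $n$, while $J_D(0)=-1$ for $D=\bigcup_nD_n$.
\end{Remark}

\section{Regret Bounds: The General Case}\label{sec:general}

We return to a general Borel right process. The conclusions of Section~\ref{sec:1d} can fail once time is part of the state.

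\begin{Example}\label{ex:motion}
Let $X_t=X_0+t$ on $\R$, $u(x)=(2x-1)^+\wedge1$, and $J(x;\rho)=\E^x[u(X_\rho);\rho<\infty]$. Given a countable ordinal $\alpha$, choose a strictly decreasing family $(e_\gamma)_{\gamma<\alpha}$ in $[0,1/2]$, and let $R:=\{e_\gamma:\gamma<\alpha\}\cup[1,\infty)$. By induction,
\[
R_\beta=\{e_\gamma:\beta\le\gamma<\alpha\}\cup[1,\infty),\qquad\beta\le\alpha .
\]
Indeed, $S_\beta=\emptyset$ because $u$ is nondecreasing. For $\beta<\alpha$, the self at $e_\beta$ gains $1$ by continuing, and all other selves in $R_\beta$ are indifferent. Thus $\sup_{[0,1]}g_\beta=1$ for all $\beta<\alpha$, and the first equilibrium is $R_\alpha$.
\end{Example}

We therefore consider the selves who are reached when the $n$-th law is followed. Fix $\eps>0$, a date $t_0\ge0$ and a Borel set $K\subseteq\X$, possibly $\X$ itself. Define the random variable
\[
N(\eps,t_0,K):=\#\big\{n\ge0:\ X_t\in K\text{ and }g_n(X_t)>\eps\text{ for some }t\le t_0\wedge H_{R_n}\big\}.
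\]
It counts rounds with regret for continuing as well as rounds with regret for stopping. The objective enters our bound only through the modulus
\[
\eta(\eps,K):=\inf\big\{1-\E^y[e^{-T_D}]:\ y\in K,\ D\text{ a stopping law},\ |J_D(y)-u(y)|>\eps\big\},
\]
with $\inf\emptyset:=1$. It measures the shortest wait that can change the value by more than $\eps$.

\begin{Theorem}\label{thm:general}
Suppose Assumption~\ref{asm:J} holds and $\eta:=\eta(\eps,K)>0$. For every initial law $R$, every $x\in\X$ and every integer $k\ge0$,
\[
\P^x\big[N(\eps,t_0,K)>2k\big]\le2e^{t_0}(1-\eta)^k,\qquad
\E^x\big[N(\eps,t_0,K)\big]\le\frac{2(t_0+2)}{\eta}.
\]
\end{Theorem}

\begin{proof}
Split $K\cap\{g_n>\eps\}$ into its part $B_n^+$ in $R_{n+1}\setminus R_n$ and its part $B_n^-$ in $R_n\setminus R_{n+1}$. By Lemma~\ref{lem:switch},
\[
B_n^+\subseteq S_n,\qquad B_n^-\subseteq A_n\setminus A_{n+1}.
\]
Fix one of the two signs and drop it from the notation. The sets $B_n$ are then pairwise disjoint. Consider the optional random sets
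\[
\Gamma_n:=\{t\le t_0\wedge H_{R_n}:X_t\in B_n\},
\]
and let $N'$ be the number of $n$ with $\Gamma_n\ne\emptyset$.

We first show that, on every path,
\begin{equation}\label{order}
m\ne n,\quad t\in\Gamma_n,\quad t'\in\Gamma_m,\quad t\le t'
\qquad\Longrightarrow\qquad t<t'\ \text{ and }\ X_{t'}\in R_n .
\end{equation}
Disjointness gives $t<t'$. Since $t'\le H_{R_m}$, we have $X_t\notin R_m$. For the sign $+$, we know that $X_t\in S_n$, so Lemma~\ref{lem:switch}(a) forces $m<n$. Then $X_{t'}\in S_m\subseteq R_n$. For the sign $-$, we know that $X_t\in A_n$, which forces $m>n$. Then $X_{t'}\in A_m\subseteq R_n$. This proves \eqref{order}.

Fix an integer $M$ and a number $h>0$. By the optional section theorem \citep[IV.84]{DM}, there are stopping times $\sigma_0,\dots,\sigma_M$ such that
\[
\sigma_n\in\Gamma_n\ \text{ on }\{\sigma_n<\infty\},\qquad
\P^x[\sigma_n<\infty]\ge\P^x[\Gamma_n\ne\emptyset]-h .
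\]
Let $\rho_1\le\dots\le\rho_{M+1}$ be these times in increasing order, and let $\rho_k:=\infty$ for $k>M+1$. Each $\rho_k$ is a stopping time. For fixed $k$, the events $F_n:=\{\rho_k=\sigma_n<\infty\}\in\mathcal F_{\sigma_n}$ partition $\{\rho_k<\infty\}$, by \eqref{order}. On $F_n$, \eqref{order} also gives
\[
\rho_{k+1}\ge\sigma_n+T_{R_n}\circ\theta_{\sigma_n}.
\]
Moreover, $X_{\sigma_n}\in B_n$ on $F_n$, and $\E^y[e^{-T_{R_n}}]\le1-\eta$ for every $y\in B_n$. The strong Markov property yields
\[
\E^x[e^{-\rho_{k+1}}]\le\sum_{n\le M}\E^x\Big[1_{F_n}e^{-\sigma_n}\,\E^{X_{\sigma_n}}\big[e^{-T_{R_n}}\big]\Big]\le(1-\eta)\,\E^x[e^{-\rho_k}].
\]
Since $\rho_{k+1}\le t_0$ whenever it is finite, $\P^x[\rho_{k+1}<\infty]\le e^{t_0}(1-\eta)^k$. Letting $h\downarrow0$ and then $M\to\infty$, we obtain $\P^x[N'>k]\le e^{t_0}(1-\eta)^k$. Consequently,
\[
\E^x[N']\le\sum_{k\ge0}1\wedge e^{t_0-\eta k}\le1+\frac{t_0+1}{\eta}\le\frac{t_0+2}{\eta}.
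\]
Both claims follow, because $N(\eps,t_0,K)$ is at most the sum of the counts for the two signs.
\end{proof}

We apply this to objectives of the form
\begin{equation}\label{class}
J(x;\rho)=V\big(\Law^x(\varphi(x,\rho,X_\rho)1_{\{\rho<\infty\}})\big).
\end{equation}
Here $\varphi:\X\times[0,\infty)\times\X\to[-M,M]$ is continuous, and $V$ is weakly continuous on the laws on $[-M,M]$ and gives each constant its own value. No monotonicity is required. For bounded continuous payoffs, this class includes continuous discounting, continuous distortion, the mean--variance criterion, and payoffs measured from the current state.

We call \eqref{class} a \emph{Lipschitz objective} if $\varphi$ is Lipschitz and there is $L$ such that, for all $\mu$ and all $z\in[-M,M]$,
\begin{equation}\label{L2}
|V(\mu)-z|\le L\Big(\int(y-z)^2\mu(dy)\Big)^{1/2}.
\end{equation}
The mean--variance criterion satisfies \eqref{L2}. By Chebyshev's inequality, so does $V_w$ if $w(p)+1-w(1-p)=O(p^q)$ as $p\downarrow0$ for some $q>1/2$. This includes the distortion of \citet{TK92} with parameter above $1/2$.

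\begin{Lemma}\label{lem:class}
Let $J$ be of the form \eqref{class}.
\begin{itemize}
\item[(a)] Assumption~\ref{asm:J} holds, and $t\mapsto(J_D-u)(X_t)$ is a.s.\ right-continuous for each $D$.
\item[(b)] If $X$ is a Feller process on a locally compact space, then $\eta(\eps,K)>0$ for all $\eps>0$ and all compact $K$.
\item[(c)] Suppose $J$ is a Lipschitz objective and $X$ solves $dX_t=b(X_t)dt+a(X_t)dB_t$ in $\R^d$, with bounded Borel coefficients. Then $\eta(\eps,\R^d)\ge\eps^2/C$ for $\eps\in(0,1]$. The constant $C$ depends only on $M$, $L$, the Lipschitz constant of $\varphi$, and bounds on $|b|$ and $\operatorname{tr}(aa^\top)$.
\end{itemize}
\end{Lemma}

Lemma~\ref{lem:class} is proved in Appendix~\ref{app:general}.

\begin{Theorem}\label{thm:rates}
Let $J$ be of the form \eqref{class}, and let $R$, $x$ and $t_0$ be arbitrary.
\begin{itemize}
\item[(i)] If $X$ is a Feller process on a locally compact space, then
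\[
\lim_{n\to\infty}\ \sup_{t\le t_0\wedge H_{R_n}}g_n(X_t)=0\qquad\P^x\text{-a.s.}
\]
\item[(ii)] In the setting of Lemma~\ref{lem:class}(c),
\[
\E^x[N(\eps,t_0,\R^d)]\le2C(t_0+2)\,\eps^{-2},\qquad 0<\eps\le1 .
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Part (ii) combines Theorem~\ref{thm:general} with Lemma~\ref{lem:class}. For (i), take compact sets $K_j$ whose interiors increase to $\X$. By the same two results, almost surely $N(1/i,t_0,K_j)<\infty$ for all $i,j$. The path on $[0,t_0]$ is c\`adl\`ag, and so stays in one of the sets $K_j$.
\end{proof}

An exact equilibrium is obtained if the reasoning is continued beyond $\omega$.\footnote{\citet{JY26} also continue an iteration past its first limit, for a different operator that acts on stopping times.} We say that $X$ has a \emph{reference measure} if there is a finite measure $\pi$ with $U^\lambda(x,\cdot)\ll\pi$ for all $x$ and $\lambda$. The process in Example~\ref{ex:motion} has one, so no countable bound on the ordinal below holds in general.

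\begin{Theorem}\label{thm:ordinal}
Suppose Assumption~\ref{asm:J} holds and $X$ has a reference measure. Then, for every initial law $R$, some $R_\alpha$ with $\alpha$ countable is an equilibrium.
\end{Theorem}

\begin{proof}
The function $e_D(x):=\E^x[e^{-T_D}]$ is $1$-excessive, so $e_D=\lim_{\lambda\to\infty}\lambda U^{\lambda+1}e_D$. Hence two such functions that agree $\pi$-a.e.\ agree everywhere.

In the notation of Lemma~\ref{lem:switch}, $e_{G_\alpha}$ increases and $e_{A_\alpha}$ decreases with $\alpha$. Their $\pi$-integrals are bounded and monotone, so they change between $\alpha$ and $\alpha+1$ for only countably many $\alpha$. For any other countable $\alpha$, we have $e_{G_\alpha}=e_{G_{\alpha+1}}$ and $e_{A_\alpha}=e_{A_{\alpha+1}}$ everywhere. The hitting times in each pair are ordered, so they coincide $\P^x$-a.s.\ for every $x$.

By Lemma~\ref{lem:switch}(b), $T_{R_\alpha}=T_{R_{\alpha+1}}$ a.s., and hence $J_\alpha=J_{\alpha+1}$. Therefore
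\[
\Theta R_{\alpha+1}=S_\alpha\cup(I_\alpha\cap R_{\alpha+1})=S_\alpha\cup(I_\alpha\cap R_\alpha)=R_{\alpha+1}.\qedhere
\]
\end{proof}

With more structure, the regrets can be bounded at all states in any dimension. We write $|A|$ for Lebesgue measure. The choice $w(p)=p$ below gives non-exponential discounting.

\begin{Proposition}\label{prop:uniform}
Let $X$ be a diffusion as in Lemma~\ref{lem:class}(c), with $\P^x[X_t\in A]\le C_0t^{-d/2}|A|$ for all $x$, all Borel $A$ and $0<t\le1$. Let
\[
J(x;\rho)=V_w\big(\Law^x(\delta(\rho)u(X_\rho)1_{\{\rho<\infty\}})\big),
\]
where $w$ is a continuous concave distortion function, $\delta$ is continuous with bounded rate, and $u\ge0$ is bounded and Lipschitz. Then there is $C$ such that, for every open initial law $R$,
\[
\sum_{n\ge0}\Big(\sup_{\R^d}g_n\Big)^d\le C\,|\R^d\setminus R| .
\]
\end{Proposition}

Proposition~\ref{prop:uniform} is proved in Appendix~\ref{app:general}. We do not claim that its exponent is optimal.

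\section{Application to Probability Distortion}\label{sec:distortion}

\subsection{Geometric Brownian Motion: Starting from the Na\"ive Law}\label{subsec:gbm}

Let $X$ be a driftless geometric Brownian motion on $(0,\infty)$. Let $u$ be continuous and nondecreasing on $[0,\infty)$ with $u(0)=0$, and let $J$ be the monotone preference given by $V_w$. This is the model studied in Section 4 of \citet{HNZ20}, after their change of variable, except that $w$ may now be any distortion function. A level $b>x$ is reached from $x$ with probability $x/b$, so
\begin{equation}\label{threshold}
J_D(x)=w(x/b)\,u(b)\qquad\text{if }0<x<b=\inf D<\infty .
\end{equation}

\begin{Theorem}\label{thm:gbm}
In this model, for every distortion function and every initial law, $R_\omega$ is an equilibrium and
\[
\sum_{n\ge0}\ \sup_{(0,d]}g_n\le u(d)\qquad\text{for all }d>0 .
\]
\end{Theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:limit}. By \eqref{lottery} below, $J_n$ is nonnegative and is nondecreasing on the closure of each component of $\X\setminus\overline{R_n}$. For $x\in S_n$, put $y:=\sup((0,x)\setminus S_n)$, with $\sup\emptyset:=0$. Then $J_n(x)\ge u(y)$. This is clear if $y=0$. If $y>0$, approximate $y$ by points $y_k<x$ outside $S_n$ in the closure of the component of $x$, and use $J_n(x)\ge J_n(y_k)\ge u(y_k)$.

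Thus $g_n(x)\le u(x)-u(y)$ and $(y,x)\subseteq S_n$. Intervals from different rounds are disjoint, so we can sum as in Theorem~\ref{thm:1d}.
\end{proof}

For the rest of this subsection, take the inverse $S$-shaped distortion of \citet{P98},
\begin{equation}\label{prelec}
w(p)=\exp\big(-(-\log p)^q\big),\qquad 0<q<1 .
\end{equation}
Our payoffs will be strictly increasing on $[0,1]$ and constant on $[1,\infty)$. Immediate stopping is then optimal on $[1,\infty)$. It is not optimal at any $x<1$ where $u$ has a finite left derivative. Indeed, $w(p)/p\to\infty$ as $p\downarrow0$, so the value of exiting from $(a,1)$ satisfies
\begin{equation}\label{skew}
u(a)+w\Big(\frac{x-a}{1-a}\Big)\big(u(1)-u(a)\big)>u(x)\qquad\text{for $a<x$ close to $x$.}
\end{equation}
This is the skewness preference in the small of \citet{ES15}. The next example follows, round by round, the unraveling of an upper threshold that was identified by \citet{ES17}.

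\begin{Example}\label{ex:power}
Let $u(x)=(x\wedge1)^k$ with $k>0$. By \eqref{skew}, the na\"ive law is $R=[1,\infty)$. Put $h:=k^{-1/(1-q)}$ and $\Delta:=kh=h^q$. For $b\le1$ and $x=be^{-th}$ with $t>0$,
\[
u(x)-w(x/b)u(b)=u(b)\big(e^{-\Delta t}-e^{-\Delta t^q}\big),
\]
which is positive exactly when $t<1$. By \eqref{closure}, \eqref{threshold} and induction,
\[
\overline{R_n}=[e^{-nh},\infty),\qquad S_n=(e^{-(n+1)h},e^{-nh}),\qquad
\sup g_n=e^{-n\Delta}\max_{0\le t\le1}\big(e^{-\Delta t}-e^{-\Delta t^q}\big).
\]
No finite number of rounds gives an equilibrium.

As $k\to\infty$, we have $\Delta\to0$, and the last maximum is $\Delta(m_q+o(1))$, where $m_q:=\max_{[0,1]}(t^q-t)$. Take $k$ large and $\eps:=m_q\Delta/3$. Then $\sup g_n>\eps$ for all $n\le1/\Delta=m_q/(3\eps)$. So the order $1/\eps$ is attained for each fixed $q$, by payoffs bounded by $1$.

Moreover, $\sum_n\sup g_n\to m_q$ as $k\to\infty$, and $m_q\ge q^q-q\to1$ as $q\downarrow0$. Hence the bound in Theorem~\ref{thm:gbm} cannot be multiplied by a constant smaller than $1$. The same holds for \eqref{main1d}, as one sees by taking $[c,d]=[e^{-h},1]$.
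\end{Example}

Even for a single distortion function, nothing better than summability can be said about the size of the regrets.

\begin{Proposition}\label{prop:any}
Let $w$ be given by \eqref{prelec}, and let $(\eps_n)_{n\ge0}$ be positive and summable. There is a bounded, continuous, nondecreasing $u$ with $u(0)=0$ such that:
\begin{itemize}
\item[(i)] the na\"ive law is $R=[1,\infty)$;
\item[(ii)] starting from $R$, one has $\sup g_n\ge\eps_n$ for every $n$;
\item[(iii)] the equilibrium $R_\omega$ has closure $[b,\infty)$ for some $b\in(0,1)$.
\end{itemize}
\end{Proposition}

Proposition~\ref{prop:any} is proved in Appendix~\ref{app:sharp}. It explains why our bounds count rounds. Given any positive sequence $a_n\to0$, there is a summable sequence with $\limsup_n\eps_n/a_n=\infty$. So no rate $\sup g_n=O(a_n)$ holds for all bounded payoffs.

\begin{Remark}
\citet[Section 5]{HNZ20} ask whether one of two things always happens in this model: either the na\"ive agent never stops and the limiting equilibrium stops at once, or the two follow the same threshold law. In Proposition~\ref{prop:any} they stop at two different thresholds, so the answer is no.\footnote{Example~\ref{ex:power} with $k=1$ also conflicts with the conclusion of Proposition 4.2(i) in the arXiv version of that paper. The proof there gives the value $u(y^*)$ to waiting for a maximizer $y^*$ of $u$. By \eqref{threshold}, which agrees with their Lemma B.1, this value is $w(x/y^*)u(y^*)$.}
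\end{Remark}

\subsection{A Planar Case Study: The Order $\eps^{-2}$}\label{subsec:plane}

Let $p_0:=1/400$ and
\begin{equation}\label{wplane}
w(p):=p+\tfrac14\min\{p,1-p\}-\min\{p_0p,\ (1-p_0)(1-p)\}.
\end{equation}
The successive slopes of $w$ are $\frac54-p_0$, $\frac34-p_0$ and $\frac74-p_0$. Thus $w$ is a strictly increasing, Lipschitz, inverse $S$-shaped distortion function. For $m\ge1$, consider the planar diffusion
\begin{equation}\label{plane}
dX^1_t=dt+m^{-1/2}dB^1_t,\qquad dX^2_t=dB^2_t,
\end{equation}
where $B^1$ and $B^2$ are independent Brownian motions. The first coordinate is a noisy clock and the second is wealth. Let $J$ be given by \eqref{class}, with $V=V_w$ and the capped gain
\[
\varphi(x,t,y):=\big((y_2-x_2)\wedge1\big)\vee(-1).
\]
This is a Lipschitz objective, and Theorem~\ref{thm:rates}(ii) holds with a constant that does not depend on $m$.

\begin{Proposition}\label{prop:plane}
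Let $R=[1,\infty)\times\R$. There is $c>0$ such that, for every sufficiently small $\eps>0$, one of the processes \eqref{plane} satisfies
\[
\P^0\big[N(\eps,2,\R^2)\ge c\,\eps^{-2}\big]\ge\tfrac12 .
\]
\end{Proposition}

Proposition~\ref{prop:plane} is proved in Appendix~\ref{app:sharp}. Far from the deadline, the gain from waiting is nearly Gaussian, and the agent accepts it. Close to the deadline, the gain is heavy-tailed, and he rejects it. Each round therefore brings the deadline forward by an amount of order $1/m$, and leaves a regret of order $1/\sqrt m$.

\section{Conclusions}\label{sec:conclusions}

We have bounded the number of levels of strategic reasoning at which a self has regret above $\eps$. For monotone preferences, regular one-dimensional diffusions and payoffs of bounded variation, the worst-case order is $1/\eps$, simultaneously for all states in a compact interval. For bounded Lipschitz objectives and diffusions with bounded coefficients, the worst-case order of the expected number is $\eps^{-2}$, for the selves who are reached by a fixed date. This order already occurs in the plane.

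Example~\ref{ex:motion} shows that the second bound cannot hold at all states in this generality, while Proposition~\ref{prop:uniform} gives a bound at all states for concave distortions. We do not know whether the regrets tend to zero locally uniformly for nondegenerate multidimensional diffusions and inverse $S$-shaped distortions.

\appendix

\section{Proofs for Section~\ref{sec:1d}}\label{app:1d}

By \eqref{closure} and the strong Markov property, $T_D=H_{\overline D}$ a.s. Put $v:=u$ on $\X$ and $v(\ell):=v(r):=0$. Let $(a,b)$ be a component of $\X\setminus\overline D$, and let $x\in[a,b]\cap\X$. Under $\P^x$,
\begin{equation}\label{lottery}
u(X_{T_D})1_{\{T_D<\infty\}}\ \text{ equals $v(b)$ with probability $p(x)$, and $v(a)$ otherwise.}
\end{equation}
Here $p(x)=(s(x)-s(a))/(s(b)-s(a))$ if $s(a)$ and $s(b)$ are finite. Otherwise, $p\equiv1$ if $s(a)=-\infty$, and $p\equiv0$ if $s(a)>-\infty$ and $s(b)=\infty$.

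\begin{proof}[Proof of Lemma~\ref{lem:1d}]
(a) By \eqref{lottery}, $J_D$ is finite and monotone on the closure of each component of $\X\setminus\overline D$. It equals $u$ on $\overline D$, so it is Borel. If $D\cap(y,z)=\emptyset$, then $[y,z]$ lies in the closure of one component. If also $y,z\notin S_D$, then $J_D(x)\ge J_D(y)\wedge J_D(z)\ge u(y)\wedge u(z)$.

(b) Since $T_D=H_{\overline D}$ a.s., $J_D$ is the expectation of a Borel functional of the path, and so is Borel. Let $y,x,z,D$ be as in Assumption~\ref{asm:min}, and let $\sigma$ be the exit time from $(y,z)$. The Green function formula \citep[Section V.47]{RW00} and the finiteness of the speed measure on $[c,d]$ give $\E^x[\sigma]\le C(s(z)-s(y))$, with $C$ depending only on $X$ and $[c,d]$. By \eqref{closure}, $T_D=\sigma+T_D\circ\theta_\sigma$ a.s. Hence \eqref{rate} yields
\[
J_D(x)\ge\E^x\big[e^{-\lambda\sigma}J_D(X_\sigma)\big]\ge\big(u(y)\wedge u(z)\big)\big(1-\lambda\E^x[\sigma]\big).
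\]
We can thus take $\kappa:=\lambda C(\max_{[c,d]}u)\,s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By \eqref{closure}, it suffices to show that $u(x)\le J_\omega(x)$ for $x$ in a component $(a,b)$ of $\X\setminus\overline{R_\omega}$. No point of $(a,b)$ belongs to any $S_n$, so $u\le J_n$ on $(a,b)$ for all $n$.

Let $(a_n,b_n)$ be the component of $\X\setminus\overline{R_n}$ that contains $(a,b)$. Let $p_n$ and $p$ be the functions in \eqref{lottery} for these two intervals. We have $a_n\uparrow a$, with $a_n=\ell$ for all $n$ if $a=\ell$. Hence $v(a_n)\to v(a)$, and likewise $v(b_n)\to v(b)$. Either $p$ is strictly increasing and $p_n\to p$ pointwise, or $p$ is constant and $p_n=p$ for large $n$.

Suppose $v(a)\le v(b)$, and fix $y\in(a,x)$ and $h>0$. For large $n$,
\[
p_n(y)\le p(x),\qquad v(a_n)\le v(a)+h,\qquad v(b_n)\le v(b)+h .
\]
Let $\xi$ be the payoff \eqref{lottery} at $x$ under $R_\omega$. The payoff at $y$ under $R_n$ is then stochastically dominated by $\xi+h$. Hence $u(y)\le J_n(y)\le V(\Law(\xi+h))$. Letting $h\downarrow0$ and $y\uparrow x$ gives $u(x)\le J_\omega(x)$.

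If $v(a)>v(b)$, take $y\in(x,b)$ instead. Then $p_n(y)\ge p(x)$ for large $n$, the same domination holds, and we let $y\downarrow x$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
(a) Let $E$ be $[0,\infty)\times\X$ with an isolated point $\partial$ added. Put $Y:=(T_D,X_{T_D})$ if $T_D<\infty$, and $Y:=\partial$ otherwise. Let $\nu_x$ be the law of $Y$ under $\P^x$.

For $\lambda>0$ and bounded Borel $f\ge0$, the function
\[
x\mapsto\E^x\big[e^{-\lambda T_D}U^\lambda f(X_{T_D})\big]=\E^x\int_{T_D}^\infty e^{-\lambda t}f(X_t)\,dt
\]
is $\lambda$-excessive. For a Borel right process, such functions are nearly Borel. If $f$ is bounded and continuous, then $kU^kf\to f$ boundedly and pointwise. By the resolvent equation, each $kU^kf$ is the image under $U^\lambda$ of a bounded Borel function. Hence $x\mapsto\E^x[e^{-\lambda T_D}f(X_{T_D})]$ is nearly Borel. The monotone class theorem now shows that $x\mapsto\nu_x(F)$ is nearly Borel for every bounded Borel $F$ on $E$.

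The map $t\mapsto t+T_D\circ\theta_t=\inf\{t'>t:X_{t'}\in D\}$ is nondecreasing and right-continuous. Thus $t\mapsto Y\circ\theta_t$ is right-continuous. For bounded continuous $F$, the strong Markov property identifies $\nu_{X_t}(F)$ as the optional projection of $F(Y\circ\theta_t)$. The optional projection of a bounded right-continuous process is a.s.\ right-continuous \citep[VI.47]{DM}. Countably many such $F$ determine weak convergence on $E$, so $t\mapsto\nu_{X_t}$ is a.s.\ weakly right-continuous.

Let $\Phi(x,\nu)$ be the value of $V$ at the image of $\nu$ under $\varphi(x,\cdot)$, where $\varphi(x,\partial):=0$. By the extended continuous mapping theorem, $\Phi$ is jointly continuous. We have $J_D(x)=\Phi(x,\nu_x)$ and $u(x)=\varphi(x,0,x)$. So $J_D$ is nearly Borel, and $(J_D-u)(X_t)$ is a.s.\ right-continuous. In particular, a path started in $S_D$ stays in $S_D$ for a positive time, which gives Assumption~\ref{asm:J}(ii).

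(b) Suppose $\eta(\eps,K)=0$. Then there are points $y_j\to y$ and laws $D_j$ such that $|J_{D_j}(y_j)-u(y_j)|>\eps$ and $\E^{y_j}[\sigma_j]\to0$, where $\sigma_j:=T_{D_j}\wedge1$. By Dynkin's formula, $\E^{y_j}[f(X_{\sigma_j})]\to f(y)$ for every $f$ in the domain of the generator. This domain is dense in $C_0(\X)$. Hence the law of $Y$ for $D_j$, under $\P^{y_j}$, converges weakly to the point mass at $(0,y)$. The continuity of $\Phi$ gives $J_{D_j}(y_j)\to u(y)$, a contradiction.

(c) Fix $y$ and $D$. Let $\sigma$ be the minimum of $T_D$, $1$, and the exit time from the unit ball around $y$. Let $\xi:=\varphi(y,T_D,X_{T_D})1_{\{T_D<\infty\}}$. We have
\[
|\xi-u(y)|^2\le C_1\big(\sigma+|X_\sigma-y|^2\big).
\]
On $\{\sigma=T_D\}$ this follows from the Lipschitz property of $\varphi$. Elsewhere, $\sigma=1$ or $|X_\sigma-y|=1$, while $|\xi-u(y)|\le2M$. The coefficients are bounded, so $\E^y[|X_\sigma-y|^2]\le C_2\E^y[\sigma]$. By \eqref{L2},
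\[
|J_D(y)-u(y)|^2\le C_3\,\E^y[T_D\wedge1]\le2C_3\big(1-\E^y[e^{-T_D}]\big).
\]
The claim holds with $C:=1\vee2C_3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
The objective is of the form \eqref{class}. Since $R$ is open, induction gives $R\subseteq R_n\cap I_n$ for all $n$. By Lemma~\ref{lem:switch}, $R_n=R\cup S_0\cup\dots\cup S_{n-1}$, so every point of $R_n$ is regular for $R_n$. Thus $S_n\cap R_n=\emptyset$, the regret $g_n$ vanishes outside $S_n$, and the sets $S_n$ are disjoint subsets of $\R^d\setminus R$.

Fix $x\in S_n$, and let $\sigma:=T_{\R^d\setminus S_n}\le T_{R_n}$. On $\{\sigma<\infty\}$, we have a.s.\ $J_n(X_\sigma)\ge u(X_\sigma)$, by the right-continuity in Lemma~\ref{lem:class}(a). We also have $T_{R_n}=\sigma+T_{R_n}\circ\theta_\sigma$ a.s., because all points of $R_n$ are regular. Condition on $\mathcal F_\sigma$ in \eqref{choquet}, apply Jensen's inequality to $w$, and use \eqref{rate} and the positive homogeneity of $V_w$. This gives
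\[
J_n(x)\ge\E^x\big[e^{-\lambda\sigma}J_n(X_\sigma);\sigma<\infty\big]\ge\E^x\big[e^{-\lambda\sigma}u(X_\sigma);\sigma\le1\big].
\]
Therefore
\[
g_n(x)\le(1+\lambda)\|u\|_\infty\E^x[\sigma\wedge1]+\operatorname{Lip}(u)\,\E^x|X_{\sigma\wedge1}-x|\le C_1\big(\E^x[\sigma\wedge1]\big)^{1/2}.
\]

Put $t_n:=(2C_0|S_n|)^{2/d}$. If $t_n<t\le1$, then $\P^y[\sigma>t]\le\P^y[X_t\in S_n]\le1/2$ for every $y$. The Markov property then gives $\E^x[\sigma]\le2t$. Hence $\E^x[\sigma\wedge1]\le2t_n$, an inequality that is trivial when $t_n\ge1$. It follows that $(\sup g_n)^d\le C|S_n|$, and we sum over $n$.
\end{proof}

\section{Proofs for Section~\ref{sec:distortion}}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
We work in the coordinate $z=-\log x$. Put $h_n:=(\eps_n+\eps_{n+1})^{1/q}$. For $0\le n\le\infty$, let
\[
z_n:=\sum_{j<n}h_j,\qquad v_n:=\sum_{j<n}h_j^q,\qquad f_n(z):=v_n+(z-z_n)^q\quad(z\ge z_n).
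\]
Both $z_\infty$ and $v_\infty$ are finite. Set $f_{-1}:=0$. Then $f_{n-1}(z_n)=f_n(z_n)=v_n$. By the strict subadditivity of $z\mapsto z^q$, we have $f_{n-1}<f_n$ on $(z_n,\infty)$. Also, $f_n\uparrow f_\infty$ on $[z_\infty,\infty)$. Define
\[
f(z):=f_{n-1}(z)+\frac{z-z_n}{h_n}\big(f_n(z)-f_{n-1}(z)\big)\quad\text{on }[z_n,z_{n+1}],\qquad f:=f_\infty\quad\text{on }[z_\infty,\infty).
\]
On $[z_n,z_{n+1}]$, the function $f$ is a convex combination of two nondecreasing functions, with increasing weight on the larger one. It rises from $v_n$ to $v_{n+1}$. So $f$ is continuous and strictly increasing from $0$ to $\infty$, and
\begin{equation}\label{sandwich}
f<f_n\ \text{ on }(z_n,z_{n+1}),\qquad f\ge f_n\ \text{ on }[z_{n+1},\infty).
\end{equation}
For a constant $\Lambda>0$ to be chosen, let $u(x):=\Lambda e^{-f(-\log x)}$ on $(0,1]$, $u:=\Lambda$ on $[1,\infty)$, and $u(0):=0$.

(i) By \eqref{threshold}, waiting for the level $1$ is worth $\Lambda e^{-f_0(z)}$. This exceeds $u(x)$ when $z>z_1$, since $f>f_0$ there. When $0<z\le z_1$, the function $f$ has a finite right derivative at $z$, so \eqref{skew} applies.

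(iii) Suppose $\overline{R_n}=[e^{-z_n},\infty)$, as is the case for $n=0$. By \eqref{threshold}, $J_n(x)=\Lambda e^{-f_n(z)}$ for $z>z_n$. By \eqref{closure} and \eqref{sandwich}, $S_n=(e^{-z_{n+1}},e^{-z_n})$. Induction gives $\overline{R_\omega}=[e^{-z_\infty},\infty)$.

(ii) Let $z:=z_n+h_n/2$, and put $\chi(a,b):=a^q+b^q-(a+b)^q$. The function $\chi$ increases in each variable. For $n\ge1$, both $h_{n-1}$ and $h_n/2$ are at least $\eps_n^{1/q}/2$, so
\[
f_n(z)-f_{n-1}(z)=\chi(h_{n-1},h_n/2)\ge(2^{1-q}-1)\,\eps_n .
\]
For $n=0$, the difference is $(h_0/2)^q\ge2^{-q}\eps_0$, so the same lower bound holds. Since $f_n(z)\le v_\infty$,
\[
g_n(e^{-z})=\Lambda\big(e^{-f(z)}-e^{-f_n(z)}\big)\ge\Lambda e^{-v_\infty}\big(f_n(z)-f(z)\big)\ge\tfrac12\Lambda e^{-v_\infty}(2^{1-q}-1)\,\eps_n .
\]
It remains to take $\Lambda$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
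Here $u\equiv0$. By \eqref{wplane}, for $0\le p\le1/2$,
\[
\psi(p):=w(p)+w(1-p)-1=\tfrac12p-p\wedge p_0 .
\]
For a bounded symmetric random variable $\xi$, formula \eqref{choquet} gives $V_w(\Law\xi)=\int_0^\infty\psi(\P[\xi>y])\,dy$.

For $h>0$, let $\zeta_h$ be the first time at which $t+B^1_t$ reaches $h$. Put $Z_h:=B^2_{\zeta_h}$, $p_h(y):=\P[Z_h>y]$, and
\[
F_m(h):=\int_0^{\sqrt m}\psi(p_h(y))\,dy,\qquad1\le m\le\infty .
\]
By Brownian scaling, waiting until $X^1$ has increased by $h/m$ is worth $F_m(h)/\sqrt m$. We shall use $\E[Z_h^2]=\E[\zeta_h]=h$ and $\int_0^\infty p_h(y)\,dy=\E[\sqrt{\zeta_h}]/\sqrt{2\pi}$.

\emph{Large $h$.} Chebyshev's inequality gives $p_h(y)\le h/y^2$, and hence
\[
F_\infty(h)\ge\frac{\E[\sqrt{\zeta_h}]}{2\sqrt{2\pi}}-2\sqrt{p_0h}.
\]
We have $\zeta_h/h\to1$ a.s., and $1/(2\sqrt{2\pi})>1/10=2\sqrt{p_0}$. By Fatou's lemma, there is $h_1$ such that $F_\infty(h)>0$ for $h\ge h_1$. The function $\psi$ is nonnegative on $[2p_0,1/2]$ and nonpositive on $[0,2p_0]$, and $p_h$ is decreasing. So $\int_0^a\psi(p_h(y))\,dy$ first increases and then decreases in $a$. Therefore
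\begin{equation}\label{large}
F_m(h)\ge0\qquad\text{for all }h\ge h_1\text{ and }m\ge1 .
\end{equation}

\emph{Small $h$.} Let $\zeta_h^0\ge\zeta_h$ be the first time at which $B^1$ reaches $h$. Since $B^2_{\zeta^0_h}/h$ is a standard Cauchy variable, $p_h(y)\le\P[B^2_{\zeta_h^0}>y]\le h/(\pi y)$. Also, $\psi(p)\le-\frac12p+\frac12 1_{\{p>p_0\}}$. Thus
\[
\frac{F_\infty(h)}{h}\le-\frac{\E[\sqrt{\zeta_h/h^2}]}{2\sqrt{2\pi}}+\frac1{2\pi p_0}.
\]
The variable $\zeta_h/h^2$ has the law of the first time at which $ht+B^1_t$ reaches $1$. As $h\downarrow0$, this time increases to $\zeta_1^0$, and $\E[\sqrt{\zeta_1^0}]=\infty$. So $F_\infty(h_0)<-c_0$ for some $h_0\in(0,h_1)$ and $c_0>0$. By dominated convergence,
\begin{equation}\label{small}
F_m(h_0)<-c_0\qquad\text{for all large }m .
\end{equation}

\emph{The iteration.} The problem is invariant under translations of $x_2$, so $R_n=E_n\times\R$ for some sets $E_n\subseteq\R$. Applying \eqref{closure} to the regular diffusion $X^1$ shows that the $E_n$ increase. Let $b_n:=\inf E_n\le1$. The same property shows that, to the left of $b_n$, the time $T_{R_n}$ is a.s.\ the time at which $X^1$ reaches $b_n$. Hence
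\[
J_n(b_n-h/m,\,x_2)=F_m(h)/\sqrt m,\qquad h>0 .
\]
By \eqref{large} and induction, $b_{n+1}\ge b_n-h_1/m$, and so $b_n\ge1-nh_1/m$.

Given a small $\eps>0$, take $m:=c_0^2/\eps^2$. By \eqref{small}, $g_n>\eps$ on the line $x_1=b_n-h_0/m$. If $(n+1)h_1\le m$, this line lies in the strip $0<x_1<1$. The process started at the origin then meets it before entering $R_n$, and before $X^1$ reaches $1$. The latter time has mean $1$, so it is at most $2$ with probability at least $1/2$. On that event,
\[
N(\eps,2,\R^2)\ge\lfloor m/h_1\rfloor=\big\lfloor c_0^2/(h_1\eps^2)\big\rfloor .
\]
This proves the claim with $c:=c_0^2/(2h_1)$.
\end{proof}

\end{document}
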